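\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\risk}{\mathfrak R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}
\def\T{^\top}
\begin{document}

\begin{center}
{\LARGE Which Symmetries Allow Fast Near-Optimal Estimation?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
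\end{center}

\begin{abstract}
We study Euclidean estimation of a Gaussian mean in the unit ball of a norm that is given by an evaluation oracle and is invariant under a known compact group $G\subseteq O(n)$. For signed permutations, Neykov gave a polynomial-time estimator that is minimax up to a logarithm. We determine all groups for which a result of this kind holds. Polynomial-time estimation within a polylogarithmic factor of the minimax risk is possible over all $G$-invariant norm balls if and only if a random element of $G$ is sub-Gaussian with a polylogarithmic constant $\kappa$. The estimator minimizes a single spectral norm, of polynomial size, that is fixed in advance by $G$. The converse needs no complexity assumption. For every group we also find, up to logarithms, the best ratio to the minimax risk attainable with polynomially many oracle calls. It is $1+\kappa^{2/3}+\theta^{1/2}$, where $\theta$ is the largest ratio of multiplicity to dimension among the irreducible components of the action.
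\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we observe
\[
Y=\mu+\xi,\qquad \xi\sim N(0,\sigma^2I_n),
\]
where $\sigma$ is known and $\mu$ lies in the unit ball $K$ of a norm on $\RR^n$. The norm is available only through an oracle returning $\|x\|_K$. We seek a fast estimator whose worst-case risk is close to the minimax risk
\[
\risk(K,\sigma)=\inf_{\widehat\mu}\sup_{\mu\in K}\EE\|\widehat\mu-\mu\|_2^2 .
\]

Local entropy determines $\risk(K,\sigma)$ up to constants \cite{Ney22}, but the corresponding estimator builds exponentially large packings. Efficient estimators are known under extra structure. One such structure is type 2, together with a routine for quadratic maximization \cite{Ney25}. Appendix G of that paper shows, conditionally on a low-degree conjecture, that some structure is needed.

Another is symmetry. Neykov \cite{Ney26} attains the minimax risk up to a factor $\log(2n)$ in polynomial time whenever the norm is invariant under signed permutations, and studies high-dimensional regression over the same class in \cite{Ney26b}. Earlier, Donoho \cite{Don93} explained the success of thresholding by invariance under sign changes. Singular value thresholding plays a similar role for matrices \cite{DG14}. The discussion in \cite{Ney26} asks how far such results extend, and which geometric features are responsible for tractability.

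We answer this question for every orthogonal symmetry. Let $G\subseteq O(n)$ be a closed group. Since norms are even, we assume $-I\in G$. Let $g$ be a Haar-distributed element, and let $\kappa=\kappa(G)$ be the least number such that
\begin{equation}\label{kappa}
\EE\exp\langle M,g\rangle\le\exp(\kappa^2\|M\|_F^2/2)\qquad\text{for all }M\in\RR^{n\times n}.
\end{equation}
Thus $\kappa=1$ for sign changes, and $\kappa=\sqrt n$ for $G=\{\pm I\}$. Our main result is the following dichotomy.

\begin{quote}
\emph{Invariance under $G$ guarantees polynomial-time estimation within a polylogarithmic factor of the minimax risk if and only if $\kappa(G)$ is polylogarithmic.}
\end{quote}

The estimator has the form
\begin{equation}\label{estimator}
\widehat\mu\in\arg\min_{\nu\in K}\|\cL(Y-\nu)\|_\op ,
\end{equation}
where $\cL$ is a linear map into matrices of polynomial size. This map depends only on $G$, and plays the role of the known basis in \cite{Ney26}. The estimator never optimizes over the group, which can be a hard problem. The matrix $\cL(x)$ has two kinds of blocks. Diagonal blocks come from abelian groups and correspond to thresholding. The other blocks come from Lie algebras and correspond to singular value thresholding. In this sense the two classical mechanisms account for every tractable symmetry.

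We also determine what happens on the other side of the dichotomy. With polynomially many oracle calls, the best possible ratio to the minimax risk is, up to logarithms,
\begin{equation}\label{rhostar}
\rho^*(G)=1+\kappa^{2/3}+\theta^{1/2},\qquad \theta=\max_{\|M\|_F=1}\EE\langle M,g\rangle^2 .
\end{equation}
The following table gives examples, with constants and logarithms omitted; see Remark~\ref{examples}.

\begin{center}
\begin{tabular}{lccc}
Symmetry of the norm & $\kappa^2$ & $\theta$ & Best ratio\\ \hline
Sign changes, or any larger group & $\le1$ & $\le1$ & $1$\\
Left and right rotations of a matrix & $\le1$ & $\le1$ & $1$\\
Cyclic shifts & $n$ & $1$ & $n^{1/3}$\\
Signed row and column permutations, $m\times m$ matrices & $m$ & $\le1$ & $m^{1/3}$\\
Rotations of each mode of $(\RR^m)^{\otimes j}$, $j\ge3$ fixed & $m^{j-2}$ & $\le1$ & $m^{(j-2)/3}$\\
Left rotations only, $m\times m'$ matrices, $m'\ge m$ & $m'/m$ & $m'/m$ & $(m'/m)^{1/2}$
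\end{tabular}
\end{center}

Several ingredients have a long history. Minimum-distance estimators such as \eqref{estimator} appear in \cite{CT07,JN20}, and averaging a basis over a group is the cycle spinning of \cite{CD95}. For abelian groups, \eqref{kappa} is the Rudin--Pisier criterion for Sidon sets \cite{Pis16}. Breuillard and Pisier \cite{BP17} relate sub-Gaussian characters and metric entropy to Jordan's theorem on finite linear groups. Our construction of $\cL$ needs a different Jordan-type bound. We prove it using the generalized Fitting subgroup and the classification of finite simple groups, following the approach of \cite{Col07}. Hiding a cap outside a Euclidean ball is a standard source of oracle lower bounds \cite{BGK01}. Here we must hide an entire orbit from an algorithm that sees a noisy copy of one of its points.

Section~\ref{main} states the results and constructs the estimator. Section~\ref{lower} proves the lower bound, and Section~\ref{upper} shows that it is attained. Section~\ref{discussion} contains a short discussion.

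\section{Estimator and Main Result}\label{main}

\subsection{Notation and Definitions}

We write $\ell=\log(en)$. The symbols $c,C,\lesssim,\gtrsim$ refer to absolute constants. The Euclidean norm and ball are $\|\cdot\|$ and $B_2$, and $P_E$ is the orthogonal projection onto $E$. Throughout, $Z$ is standard Gaussian and $w(T)=\EE\sup_{x\in T}\langle x,Z\rangle$. The packing number $M(T,\epsilon)$ is the largest size of a subset of $T$ whose distances all exceed $\epsilon$. The orbit of $x$ is $Gx$. For an invariant subspace $W$, the image of $G$ in $O(W)$ is $G_W$. For a closed orthogonal group $\Gamma$, let $N(\Gamma)$ be the least size of a $1/2$-net of $\Gamma$ in operator norm, with centers in $\Gamma$.

We use Sudakov's inequality $\epsilon^2\log M(T,\epsilon)\lesssim w(T)^2$ and its dual form \cite{Pis89}. We also use the following bound for matrices $A_i$ with at most $m$ rows and columns \cite{Tro15}:
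\begin{equation}\label{nck}
\EE\Big\|\sum Z_iA_i\Big\|_\op^2\lesssim\log(2m)\,\Big(\Big\|\sum A_iA_i^*\Big\|_\op\vee\Big\|\sum A_i^*A_i\Big\|_\op\Big).
\end{equation}

\begin{definition}[Price of oracle access]
A $G$-invariant norm ball $K$ is \emph{admissible} if $2^{-n}\sigma B_2\subseteq K\subseteq2^n\sigma B_2$. Set
\[
\rho_q(G)=\inf_{\widehat\mu}\ \sup_{K\text{ admissible}}\ \sup_{\mu\in K}\frac{\EE\|\widehat\mu-\mu\|^2}{\risk(K,\sigma)} .
\]
The infimum is over randomized estimators that know $G$ and $\sigma$, observe $Y$, and make at most $q$ adaptive calls to $\|\cdot\|_K$. Their running time is unrestricted.
\end{definition}

Clearly $\rho_q\ge1$. Admissibility only serves to let the ellipsoid method minimize Lipschitz convex functions over $K$ in polynomial time \cite{GLS}.

By scaling, we take $\sigma=1$ in the proofs and put
\[
k=1\vee\risk(K,1).
\]
A two-point argument gives $\risk(K,1)\gtrsim1\wedge\operatorname{diam}(K)^2$. Our estimators take values in $K$, so it suffices to compare their risk with $k$.

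Decompose $\CC^n=\bigoplus_\pi V_\pi\otimes\CC^{m_\pi}$, where the $V_\pi$ are inequivalent irreducible representations of dimensions $d_\pi$. By Schur orthogonality, $\EE|\langle M,g\rangle|^2=\sum_\pi\|M_\pi\|_F^2/d_\pi$, where $M_\pi$ is the partial trace over $\CC^{m_\pi}$ of the $\pi$-th diagonal block of $M$. This partial trace has norm $\sqrt{m_\pi}$. Hence
\[
\theta=\max_\pi m_\pi/d_\pi .
\]
Also $\theta\le\kappa^2\le n$, by \eqref{kappa} and Hoeffding's lemma.

\begin{lemma}[Three entropy estimates]\label{basic}
\hfill
\begin{enumerate}
\item[(a)] If $\epsilon\ge16\sqrt k$, then $\log M(2K\cap rB_2,\epsilon)\lesssim k\log(2+r/\epsilon)$.
\item[(b)] For any compact group of linear isometries, $\PP(\|gx-x\|\le\epsilon)\ge1/M(Gx,\epsilon)$.
\item[(c)] For every invariant subspace $W$, $\log N(G_W)\ge\dim W/(8\kappa^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t=16\sqrt k$. If $\log M(K\cap tB_2,t/4)\ge t^2+2\log2$, Fano's inequality gives $\risk(K,1)\ge t^2/128=2k$, which is impossible. Thus $M(K\cap tB_2,t/4)\le e^{Ck}$. By convexity this holds for all larger $t$ too. For $x\in2K$ we have $2K\cap(x+4tB_2)\subseteq x+4(K\cap tB_2)$. Hence $M(T,t)\le e^{Ck}M(T,4t)$ for every $T\subseteq2K$, and we iterate.

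(b) If $\{g_ix\}$ is a maximal $\epsilon$-packing, the translates $g_i\{g:\|gx-x\|\le\epsilon\}$ cover the group.

(c) If $\|(g-I)P_W\|_\op\le1/2$, then $\langle P_W,g\rangle\ge\dim W/2$. By \eqref{kappa}, this has probability at most $\exp(-\dim W/(8\kappa^2))$.
\end{proof}

\begin{remark}\label{examples}
Enlarging the group cannot increase $\kappa$, as one sees by conditioning on a coset. Taking $m'$ copies of a representation multiplies $\kappa^2$ by at most $m'$, by the partial trace bound above. Sign changes have $\kappa=1$, and $O(m)$ on $\RR^m$ has $\kappa^2\lesssim1/m$ by concentration of measure. These facts give the upper bounds on $\kappa$ in the table. The lower bounds follow from Lemma~\ref{basic}(c) and $\log N(O(m)^j)\lesssim_j m^2$, or, in the last row, from $\kappa^2\ge\theta$.
\end{remark}

\subsection{Estimator and Main Result}

\begin{theorem}[A fast estimator for every group]\label{fast}
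For every $G$ there is a linear map $\cL$ from $\RR^n$ to complex matrices with at most $2n^4$ rows and columns, with the following property. For every $G$-invariant norm ball $K$, any $\widehat\mu\in K$ solving \eqref{estimator} up to additive error $\sigma$ satisfies
\[
\sup_{\mu\in K}\EE\|\widehat\mu-\mu\|^2\lesssim(1+\kappa^2)\,\ell^6\,\risk(K,\sigma).
\]
Given $\cL$, such a $\widehat\mu$ is computable in polynomial time for every admissible $K$.
\end{theorem}

\begin{theorem}[The price of oracle access]\label{price}
For every $G$ and every $q\ge(2n)^C$,
\[
\frac{\rho^*(G)}{\ell^{1/3}\log q}\lesssim\rho_q(G)\lesssim\ell^8\rho^*(G).
\]
\end{theorem}

\begin{corollary}[Dichotomy]
For a sequence of groups $G_n\subseteq O(n)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa(G_n)\le\ell^{O(1)}$.
\item[(ii)] Some polynomial-time estimator, given polynomially many numbers depending only on $G_n$, is within a factor $\ell^{O(1)}$ of minimax over every admissible $K$.
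\item[(iii)] $\rho_q(G_n)\le\ell^{O(1)}$ for some $q=n^{O(1)}$.
\end{enumerate}
\end{corollary}

Indeed, Theorem~\ref{fast} shows that (i) implies (ii), and (ii) trivially implies (iii). The lower bound in Theorem~\ref{price} shows that (iii) implies (i).

We now construct $\cL$. The aim is that a long vector $x$ with small $\|\cL(x)\|_\op$ should have an orbit of large entropy. Lemma~\ref{basic}(a) then prevents $x$ from lying in $2K$, so $x$ cannot be the estimation error.

\begin{definition}[Certificate]
A \emph{certificate} is a pair $(Q,\cL)$, where $0\preceq Q\preceq I$ is a real $n\times n$ matrix and $\cL$ maps $\RR^n$ linearly into complex matrices with at most $n^2$ rows and columns. We require
\begin{equation}\label{variance}
\EE\,\cL(Z)\cL(Z)^*\preceq I,\qquad\EE\,\cL(Z)^*\cL(Z)\preceq I,
\end{equation}
and, whenever $Qx\ne0$,
\begin{equation}\label{cert}
x\T Qx\le32\,\|\cL(x)\|_\op^2\,\log M\big(Gx,\sqrt{x\T Qx}\big).
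\end{equation}
\end{definition}

The \emph{weights} of a closed abelian group of matrices are the characters by which it acts on its common complex eigenvectors. Characters $\chi_1,\dots,\chi_r$ are \emph{dissociated} if $\prod\chi_j^{\epsilon_j}\ne1$ for all nonzero $\epsilon\in\{0,\pm1\}^r$. We call a compact simple Lie group \emph{large} if its rank exceeds $2\ell$.

The next result is the main structural step. It says that the entropy of any compact matrix group comes from its large simple factors or from a single abelian subgroup. Its proof, and that of the lemma following it, are in the appendix.

\begin{proposition}[A Jordan-type bound]\label{jordan}
Let $\Gamma\ni-I$ be a closed orthogonal group in dimension at most $n$. Let $r$ be the largest number of dissociated weights of a closed abelian subgroup. Let $\Lambda$ be the total dimension of the large simple factors of the identity component $\Gamma^0$. Then
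\[
\log N(\Gamma)\lesssim\ell\Lambda+\ell^3r .
\]
\end{proposition}

\begin{lemma}\label{casimir}
Let $\pi$ be an irreducible unitary representation, of dimension $d\le n$, of a large simple group. Let $(X_a)$ be an orthonormal basis of its Lie algebra for the negative Killing form. Then $\sum_a\pi(X_a)\pi(X_a)^*\preceq(3\log d)I$.
\end{lemma}

\begin{lemma}[Every invariant subspace carries a certificate]\label{one}
For every nonzero invariant subspace $W$ there is a certificate such that the range of $Q$ lies in $W$ and
\[
\tr Q\gtrsim\frac{\dim W}{(1+\kappa^2)\ell^3}.
\]
\end{lemma}

\begin{proof}
We begin with an observation used in both cases below. Let $W'$ be invariant and let $H$ be a closed subgroup of $G_{W'}$, with Haar element $h$. Let $P$ project onto an $H$-invariant subspace of $\CC\otimes W'$, and put $y=Px$. Every point of $Hy$ is the projection of a point of $Gx$. Lemma~\ref{basic}(b) therefore gives
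\begin{equation}\label{lift}
M(Gx,\|y\|)\ge M(Hy,\|y\|)\ge1\big/\PP\big(\re\langle hy,y\rangle\ge\|y\|^2/2\big).
\end{equation}

Put $D=\dim W$ and $\beta=C_0(1+\kappa^2)\ell^2$, with $C_0$ a large constant. Let $S_i$ be the large simple factors of $G_W^0$, and let $n_i$ be the codimension in $W$ of the fixed space of $S_i$. An irreducible representation of their product is a tensor product, with at most $\log_2n$ nontrivial factors. Hence
\begin{equation}\label{supports}
\sum_in_i\le D\log_2n .
\end{equation}
Let $S$ be the product of those $S_i$ with $n_i\le\beta\dim S_i$. It is normal in $G_W$. Its fixed space $W_2$ and the complement $W_1=W\cap W_2^\perp$ are therefore $G$-invariant.

\emph{Case 1: $\dim W_1\ge D/2$.}
Take an orthonormal basis $(X_a)$ of the Lie algebra of $S$ for the negative Killing form, and extend each $X_a$ by zero on $W^\perp$. Let $\cL_0(x)$ be the matrix with columns $X_ax$. Summing Lemma~\ref{casimir} over tensor factors gives
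\[
\EE\,\cL_0(Z)\cL_0(Z)\T=\sum_aX_aX_a\T\preceq3\ell I .
\]
The matrix $\EE\,\cL_0(Z)\T\cL_0(Z)=(\tr X_a\T X_b)_{a,b}$ is an invariant form, so it acts as a scalar on each simple ideal. Taking traces and using Lemma~\ref{casimir} again, the scalar for $S_i$ is at most $3\ell n_i/\dim S_i\le3\ell\beta$.

In the Killing metric, $S$ has Ricci curvature $1/4$. By the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{BGL}, every $L$-Lipschitz function on $S$ satisfies $\PP(f\ge\EE f+t)\le e^{-t^2/(8L^2)}$. For $y=P_{W_1}x$, the function $f(h)=\langle hy,y\rangle$ has mean zero and Lipschitz constant at most $\|y\|\|\cL_0(x)\|_\op$. The probability in \eqref{lift} is thus at most $\exp(-\|y\|^2/(32\|\cL_0(x)\|_\op^2))$. It follows that
\[
Q=\frac{P_{W_1}}{3\ell\beta},\qquad\cL=\frac{\cL_0}{\sqrt{3\ell\beta}}
\]
is a certificate, with $\tr Q\ge D/(6\ell\beta)$.

\emph{Case 2: $\dim W_2\ge D/2$.}
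The group $S$ acts trivially on $W_2$. By \eqref{supports}, the large simple factors of $G_{W_2}$ have total dimension at most $D\log_2n/\beta$. Lemma~\ref{basic}(c) and Proposition~\ref{jordan} give
\[
\frac D{16\kappa^2}\lesssim\frac{\ell^2D}\beta+\ell^3r .
\]
For $C_0$ large, some closed abelian subgroup $H$ of $G_{W_2}$ therefore has $r\gtrsim D/((1+\kappa^2)\ell^3)$ dissociated weights $\chi_j$. Choose unit eigenvectors $v_j$ for them. These are orthogonal. Let $P$ project onto their span, and set
\[
Q=\re P,\qquad\cL(x)=\operatorname{diag}(v_j^*x).
\]
Then $\tr Q=r$, \eqref{variance} holds, and $x\T Qx=\|y\|^2$ for real $x$ and $y=Px$.

With $a_j=|v_j^*x|^2$ we have $\re\langle hy,y\rangle=\sum a_j\re\chi_j(h)$. We apply Rudin's argument. Dissociation makes every nonempty product of distinct $\re\chi_j$ have mean zero. Since $e^{tu}\le\cosh t+u\sinh t$ for $|u|\le1$,
\[
\EE\exp\Big(t\sum a_j\re\chi_j\Big)\le\prod\cosh(ta_j)\le\exp\big(t^2\|y\|^2\|\cL(x)\|_\op^2/2\big).
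\]
The probability in \eqref{lift} is therefore at most $\exp(-\|y\|^2/(8\|\cL(x)\|_\op^2))$. This proves \eqref{cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fast}]
Set $\alpha=c/((1+\kappa^2)\ell^4)$, with $c$ small. Let $\Sigma\succeq0$ have trace one, and let $s_1\ge\dots\ge s_n$ be the eigenvalues of $\bar\Sigma=\EE\,g\Sigma g\T$. Since $\sum_{j\le n}1/j\le\ell$, some $j$ satisfies $js_j\ge1/\ell$. The eigenspaces of $\bar\Sigma$ with eigenvalue at least $s_j$ span an invariant subspace of dimension at least $j$. Lemma~\ref{one} gives a certificate supported on it, with
\[
\EE\tr(g\T Qg\Sigma)=\tr(Q\bar\Sigma)\ge s_j\tr Q\ge2\alpha .
\]
Each pair $(g\T Qg,\cL(g\,\cdot))$ is again a certificate. Thus, for every $\Sigma$, some certificate has $\tr(Q\Sigma)\ge2\alpha$.

By the minimax theorem, some convex combination of such matrices $Q$ dominates $\alpha I$. By Carath\'eodory's theorem, at most $n^2+1$ certificates $(Q_i,\cL_i)$ are needed. Let $\cL=\bigoplus_i\cL_i$. For each $x\ne0$ some $i$ has $x\T Q_ix\ge\alpha\|x\|^2$, so
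\begin{equation}\label{global}
\alpha\|x\|^2\le32\,\|\cL(x)\|_\op^2\,\log M(Gx,\sqrt\alpha\|x\|).
\end{equation}
Moreover, $\EE\|\cL(\xi)\|_\op^2\lesssim\ell$ by \eqref{nck} and \eqref{variance}.

Now let $x=\widehat\mu-\mu$. Since $\mu$ is feasible, $\|\cL(x)\|_\op\le2\|\cL(\xi)\|_\op+1$. The orbit of $x$ lies in $2K\cap\|x\|B_2$. Either $\sqrt\alpha\|x\|<16\sqrt k$, or Lemma~\ref{basic}(a) bounds the entropy in \eqref{global}. In both cases,
\begin{equation}\label{pointwise}
\alpha\|x\|^2\lesssim k\log(2+\alpha^{-1/2})\big(1+\|\cL(\xi)\|_\op^2\big).
\end{equation}
The logarithm is $O(\ell)$ because $\kappa^2\le n$. Taking expectations proves the risk bound. Finally, the objective in \eqref{estimator} is convex, $1$-Lipschitz by \eqref{variance}, and computable in polynomial time, so the ellipsoid method applies.
\end{proof}

\begin{remark}
For sign changes one may take $\cL(x)=\operatorname{diag}(x)$ and $\alpha=1$. Then \eqref{pointwise} gives the factor $\log(en)$ of \cite{Ney26}, without using permutations. Theorem~\ref{fast} also holds, with the same Gaussian benchmark, for independent centered $\sigma$-sub-Gaussian noise coordinates, since \eqref{nck} does.
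\end{remark}

\section{The Lower Bound}\label{lower}

We first show that a large value of $\kappa$ or $\theta$ produces a subspace on which every orbit is small.

\begin{lemma}\label{subspace}
\hfill
\begin{enumerate}
\item[(a)] There is a subspace $F$, of dimension $D\ge1$, such that $w(Gx)\le\kappa^{-1}\sqrt{2\ell D}\,\|x\|$ for all $x\in F$.
\item[(b)] There is a subspace $F$, of dimension $D\ge\theta$, such that $\dim\operatorname{span}(Gx)\le2D/\theta$ for all $x\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a probability measure $\phi$ on $G$, let $B=\EE_\phi g$, and let $p$ be the relative entropy of $\phi$ with respect to Haar measure. Some $\phi$ satisfies $\|B\|_F^2>\kappa^2p$. Otherwise the Gibbs variational formula would give
\[
\log\EE e^{\langle M,g\rangle}=\sup_\phi\{\langle M,B\rangle-p\}\le\kappa^2\|M\|_F^2/4,
\]
contrary to the minimality of $\kappa$. Fix such a $\phi$. For every $g_0\in G$ and $t>0$, the same formula and Haar invariance give
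\[
t\langle g_0By,Z\rangle\le p+\log\EE_ge^{t\langle gy,Z\rangle}.
\]
Maximize over $g_0$, average over $Z$ using Jensen's inequality, and optimize $t$. This yields $w(GBy)\le\sqrt{2p}\,\|y\|$.

Some singular value of $B$ satisfies $Ds_D^2\ge\|B\|_F^2/\ell$. Let $F$ be spanned by the first $D$ left singular vectors. Each $x\in F$ equals $By$ with $\|y\|\le\|x\|/s_D$, and the claim follows.

(b) Choose $\pi$ with $m_\pi/d_\pi=\theta$, and a nonzero $v\in V_\pi$. The real parts of the vectors in $v\otimes\CC^{m_\pi}$ form a real space of dimension at least $D=m_\pi$. Let $F$ be a $D$-dimensional subspace of it. The orbit of $\re(v\otimes u)$ lies in $\re(V_\pi\otimes u)$, which has dimension at most $2d_\pi$.
\end{proof}

\begin{proposition}\label{lb}
Let $\rho=(\kappa^2/(2\ell))^{1/3}$ or $\rho=\theta^{1/2}$. If $q\le e^\rho$, then $\rho_q(G)\gtrsim\rho$.
\end{proposition}

Since $\rho_q\ge1\ge\rho/\log q$ when $q>e^\rho$, this implies the lower bound in Theorem~\ref{price}.

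\begin{proof}
Let $C_1$ be a large constant. We may assume $\rho\ge C_1$, so that $n$ is large as well. Take $F$ from part (a) or (b) of Lemma~\ref{subspace}, respectively. In both cases $D\ge\rho^2$; in case (a) this follows from $w(Gx)\ge\sqrt{2/\pi}\,\|x\|$. Define
\[
r^2=D/\rho,\qquad\eta^2=C_1D/\rho^2,\qquad K_x=\conv(Gx\cup\eta B_2).
\]
Then $1\le\eta\le r$ and $r^2\ge\rho$. For $x\in F$ with $\|x\|\le5r$, the ball $K_x$ is admissible. We claim that
\begin{equation}\label{small}
\risk(K_x,1)\lesssim\eta^2,\qquad\log M(Gx,\eta/4)\lesssim r^2,
\end{equation}
with constants independent of $C_1$.

In case (a), $w(Gx)\le5D/\rho^2$, and Sudakov's inequality gives the second bound. For the first, write a point of $K_x$ as $\nu+z$, with $\nu\in\conv(Gx)$ and $\|z\|\le\eta$. The projection $\widehat\nu$ of $Y$ onto $\conv(Gx)$ satisfies $\|\widehat\nu-\nu\|^2\le\langle z+\xi,\widehat\nu-\nu\rangle$. Hence $\EE\|\widehat\nu-\nu\|^2\le\eta^2+2w(Gx)$. In case (b), the orbit spans at most $2D/\rho^2$ dimensions. Projecting $Y$ onto that span gives the first bound, and a volume estimate gives the second.

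Draw $\mu\sim N(0,P_F/\rho)$ and let $Y=\mu+\xi$. Then $\mu=m+\zeta$, where $m=P_FY/(1+\rho)$, and $\zeta\sim N(0,P_F/(1+\rho))$ is independent of $Y$. We have $\EE\|m\|^2\le\eta^2/C_1$ and $\EE\|\zeta\|^2\le r^2$. Thus, with probability at least $7/8$,
\begin{equation}\label{typical}
\|m\|\le\eta/2,\qquad\|\zeta\|\le4r .
\end{equation}

Run the estimator on $Y$, answering its queries with the norm of $\eta B_2$. Its queries $x_1,\dots,x_q$, which we may normalize to be unit vectors, and its output $\widehat\mu_0$ are independent of $\zeta$.

Fix a unit vector $x$. Suppose that $\|\zeta\|\le4r$ and that $\langle g_0\zeta,x\rangle>\eta/2$ for some $g_0\in G$. By \eqref{small} and Lemma~\ref{basic}(b), $\langle g\zeta,x\rangle>\eta/4$ on a set of Haar measure at least $e^{-Cr^2}$. Fubini's theorem and a Gaussian tail bound give
\[
\PP\Big(\|\zeta\|\le4r,\ \max_{g\in G}\langle g\zeta,x\rangle>\frac\eta2\Big)\le e^{Cr^2}e^{-\rho\eta^2/32}=e^{(C-C_1/32)r^2}.
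\]
Since $q\le e^{r^2}$, this event occurs for some query with probability at most $1/10$.

If it occurs for no query and \eqref{typical} holds, then $\max_g\langle g\mu,x_i\rangle\le\eta$ for all $i$. The support function of $K_\mu$ at $x_i$ is then $\eta$, which forces $\|x_i\|_{K_\mu}=1/\eta$. So every answer was also correct for $K_\mu$, and the estimator with the true oracle outputs $\widehat\mu_0$.

Finally, Anderson's inequality gives $\PP(\|\widehat\mu_0-\mu\|\le cr)\le\PP(\|\zeta\|\le cr)\le1/10$ for small $c$. With probability at least $1/2$, therefore, $\|\mu\|\le5r$ and the true error exceeds $cr$. Some fixed $\mu\in F\cap5rB_2$ thus has risk $\gtrsim r^2$ under the oracle of $K_\mu$. By \eqref{small}, the ratio is $\gtrsim r^2/\eta^2=\rho/C_1$.
\end{proof}

\section{A Matching Upper Bound}\label{upper}

The estimator in this section first selects a linear smoother from the data, and then calls the oracle to solve a least squares problem through that smoother. The smoothers are averages of group elements, and replace the sparse sections of \cite{Ney26}. For $d,p>0$ define
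\begin{align*}
\mathcal A_d&=\big\{A=\EE[\varphi(g)g]:\ \EE\varphi^2\le d,\ \|A\|_\op\le1\big\},\\
\mathcal B_p&=\big\{\EE[g\mid g\in U]:\ \PP(U)\ge e^{-p}\big\}.
\end{align*}
All these matrices are contractions, and they commute with the projection onto any invariant subspace.

\begin{lemma}[Size of the families]\label{models}
The family $\mathcal A_d\cup\mathcal B_p$ contains a $1/10$-net in operator norm with at most $\exp(C\ell(1+d+p))$ elements. Its members have Frobenius norm at most $\sqrt{\theta d}+\kappa\sqrt{2p}$. If $e$ lies in an invariant subspace of dimension at most $d$, then $Ae=e$ for some $A\in\mathcal A_d$.
\end{lemma}

The next lemma takes the place of the Edmunds--Netrusov theorem used in \cite{Ney26}. Both lemmas are proved in the appendix.

\begin{lemma}[Decomposition of invariant convex sets]\label{structure}
Let $T\subseteq C\sqrt nB_2$ be compact, convex and invariant, and suppose $\log M(T,\sqrt s)\le s$ for some $s\ge1$. There is an invariant subspace $E$, with $\dim E\lesssim\ell^2s$, such that every $h\in T$ satisfies
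\[
P_{E^\perp}h=\nu+z,\qquad w(G\nu)\lesssim\ell^4s,\qquad\|z\|\le2\sqrt s .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{price}]
Put $\rho=C_0\ell^6\rho^*(G)$, $r_0=C\sqrt n$ and $r_j=0.998^jr_0$. Let $J\lesssim\ell$ be the first index with $r_J^2<\rho$.

By adding Gaussian vectors that sum to zero, split $Y$ into $2J+1$ independent observations with mean $\mu$ and variance $(2J+1)\sigma^2$. This costs a factor $O(\ell)$, because $\risk(K,a\sigma)=a^2\risk(K/a,\sigma)\le a^2\risk(K,\sigma)$ for $a\ge1$. Rescale so that the new observations have unit variance, and define $k$ at this noise level. It suffices to obtain risk $O(\rho\ell k)$.

Use the first observation to find a point $\mu_0\in K$ nearest to it, up to additive error one. Then $\|\mu_0-\mu\|\le r_0$ except with probability $(en)^{-5}$. For $j=0,\dots,J-1$, set
\[
r=r_j,\quad s=r^2/\rho,\quad d=C\ell^2s,\quad p=C\ell^8s/\rho,\quad T=2K\cap rB_2,
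\]
and let $\mathcal N$ be the net from Lemma~\ref{models}. Subtracting $\mu_j$ from two fresh observations gives $Y'=h+\xi'$ and $Y''=h+\xi''$, where $h=\mu-\mu_j$. Round $j$ has three steps.
\begin{enumerate}
\item Choose $\widehat A\in\mathcal N$ maximizing $\|AY'\|^2-\|A\|_F^2$.
\item Choose $\widehat h\in T$ minimizing $\|\widehat A(Y''-x)\|^2$, up to additive error one.
\item Choose $\mu_{j+1}\in K$ within $r/1000$ of the projection of $\mu_j+\widehat A\T\widehat A\widehat h$ onto $K$.
\end{enumerate}
Step 1 makes no oracle calls. A fixed polynomial number of calls achieves the stated accuracy in step 3, and also in step 2 whenever $\|Y''\|\le2r_0$.

Call the round \emph{valid} if $s\ge C\ell k$. Then $\log M(T,\sqrt s)\le s$ by Lemma~\ref{basic}(a). We show that in a valid round, $\|h\|\le r$ implies $\|\mu-\mu_{j+1}\|\le0.998r$, except with probability $O((en)^{-5})$.

Let $H=C\ell^3s$, which bounds $\log|\mathcal N|+s+5\ell$, and let $\Phi=\sqrt{\theta d}+\kappa\sqrt{2p}$. Our choice of $\rho$ gives
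\[
\Phi\sqrt H\lesssim s\big(\ell^{5/2}\theta^{1/2}+\ell^{11/2}\kappa\rho^{-1/2}\big)\lesssim\ell^3\rho^*(G)s .
\]
This is where the exponent $2/3$ arises. Consequently
\begin{equation}\label{noise}
r\sqrt H+\Phi\sqrt H+H\lesssim r^2/\sqrt{C_0}.
\end{equation}

Put $\delta=10^{-6}$ and take $C_0$ large. Gaussian and Hanson--Wright tail bounds, with \eqref{noise}, show that with the required probability
\begin{equation}\label{select}
\big|\|AY'\|^2-\|A\|_F^2-\|Ah\|^2\big|\le\delta r^2\qquad\text{for all }A\in\mathcal N.
\end{equation}
Next, $h\in T$, and $\widehat A$ is independent of $\xi''$. The least squares inequality and a $\sqrt s$-net of $T$ give, with the same probability,
\begin{equation}\label{ls}
\|\widehat A(\widehat h-h)\|^2\le1+4\sup_{x\in T}\langle\widehat A\T\widehat A\xi'',x\rangle\le C\big(r\sqrt H+\sqrt s(\Phi+\sqrt H)\big)\le\delta r^2 .
\end{equation}
Since $\widehat A$ is a contraction and projection onto $K$ is non-expansive, \eqref{ls} implies
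\begin{equation}\label{step}
\|\mu-\mu_{j+1}\|\le\big(\|h\|^2-\|\widehat Ah\|^2\big)^{1/2}+r/500 .
\end{equation}
This suffices when $\|h\|\le r/2$.

Otherwise, apply Lemma~\ref{structure}. If $\|P_Eh\|\ge r/4$, Lemma~\ref{models} gives $A\in\mathcal A_d$ with $\|Ah\|\ge\|AP_Eh\|\ge r/4$. If not, $h'=P_{E^\perp}h=\nu+z$ has norm at least $r/4$, and $\|z\|\le r/100$. By Sudakov's inequality and Lemma~\ref{basic}(b), the set $U=\{g:\|g\nu-\nu\|\le r/50\}$ has measure at least $e^{-p}$. Its average $A\in\mathcal B_p$ satisfies
\[
\|Ah\|\ge\|Ah'\|\ge r/4-r/25>r/5 .
\]
In either case some $A\in\mathcal N$ has $\|Ah\|\ge r/10$. By \eqref{select}, $\|\widehat Ah\|^2\ge(0.01-2\delta)r^2$, and \eqref{step} is at most $0.998r$.

The valid rounds come first. After them the error and the current radius are both $O(\sqrt{\rho\ell k})$, except with probability $O(n^{-4})$. Every round moves the estimate by at most $2r_j$, so the remaining rounds preserve this bound. On the exceptional event, the error is at most $C\sqrt n$ plus twice the norm of the first noise vector. By Cauchy--Schwarz, this contributes $O(1)$ to the risk.
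\end{proof}

\section{Discussion}\label{discussion}

The results show that one number, the sub-Gaussian constant of Haar measure, decides whether a symmetry makes near-optimal estimation tractable. Signed permutations and matrix rotations lie on one side. Cyclic shifts, relabelings of rows and columns, and rotations of higher-order tensors lie on the other. The lower bounds concern the worst invariant norm, so particular norms in these classes can still be easy.

Three questions remain. First, we prove that the map $\cL$ exists and has polynomial size, but we do not give a polynomial-time construction from generators of an arbitrary group. Second, step 1 in Section~\ref{upper} is an exhaustive search. For large $\kappa$, our bounds therefore place the best polynomial-time ratio between $\rho^*(G)$ and $1+\kappa^2$, up to logarithms. Third, the logarithmic factors have not been optimized. It would be interesting to identify the groups that allow a constant ratio.

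\appendix
\section{Supplemental Proofs}

\begin{proof}[Proof of Proposition~\ref{jordan}]
Note that $1\le r\le n$.

\emph{Abelian subgroups.}
Let $A\subseteq\Gamma$ be closed and abelian, and let $\chi_1,\dots,\chi_s$, with $s\le r$, be a maximal dissociated set of its weights. By maximality, every weight has the form $\prod\chi_j^{\epsilon_j}$ with $\epsilon_j\in\{0,\pm1\}$. This has three consequences.
\begin{enumerate}
\item[(A1)] The $\chi_j$ embed $A$ in a torus of dimension $r$. Hence $\dim A\le r$, and a finite $A$ is generated by $r$ elements.
\item[(A2)] $A$ has a $1/6$-net of size $(Cr)^r$, obtained by specifying each $\chi_j$ to within $1/(6r)$.
\item[(A3)] If $H\subseteq\Gamma$ normalizes $A$, then the centralizer of $A$ in $H$ has index at most $n^r$. Indeed, $H$ permutes the weights, and an element fixing every $\chi_j$ centralizes $A$.
\end{enumerate}

\emph{The identity component.}
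Write $\Gamma^0=T_0S$, where $T_0$ is a central torus and $S$ is semisimple. The ranks of the simple factors sum to at most $r$ by (A1). A simple group of rank $j$ has dimension at most $4j^2$. Hence $\dim S\le\Lambda+8\ell r$.

A maximal torus of $S$ is a product of at most $n$ coroot circles. By the representation theory of $SU(2)$, each circle acts with integer frequencies of modulus less than $n$. Every element of $S$ is conjugate into this torus, so it equals $e^X$ for some $X$ in the Lie algebra with $\|X\|_\op\le\pi n^2$. The exponential is $1$-Lipschitz on skew-symmetric matrices. Therefore $S$ has a $1/6$-net of size $\exp(C\ell\dim S)$.

Every compact Lie group has a finite subgroup meeting all its components \cite[Chapter 6]{HM}. Thus $\Gamma=T_0SF$ with $F$ finite. Let $A$ be a maximal abelian normal subgroup of $F$. By (A2), applied to $T_0$ and $A$, it remains to prove
\begin{equation}\label{index}
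\log[F:A]\lesssim r\ell^3 .
\end{equation}

\emph{The nilpotent part.}
Let $H$ be the centralizer of $A$ in $F$. By (A3), $[F:H]\le n^r$. By maximality, every abelian subgroup of $H$ that is normal in $F$ lies in $A$.

Let $N$ be the largest nilpotent normal subgroup of $H$. Its center is $A$. Its class is at most two. Indeed, if the class were $c\ge3$, the $(c-1)$-st term of the lower central series would be abelian and normal in $F$. It would then be central in $N$, a contradiction. Hence $[N,N]\subseteq A$.

Take $\chi_1,\dots,\chi_s$ for $A$ as above, and set
\[
N_j=\{x\in N:\chi_j([x,y])=1\text{ for all }y\in N\}.
\]
These subgroups are normal in $H$, and their intersection is $A$. Consider an irreducible representation of $N$, of dimension $d_j\le n$, inside the $\chi_j$-weight space. The elements of $N_j$ act as scalars. Every other element is conjugate to a nontrivial scalar multiple of itself, so it has trace zero. Character orthogonality gives $[N:N_j]=d_j^2$. In particular $[N:A]\le n^{2r}$. Each $N/N_j$ has at most $2\log_2n$ generators, and hence at most $e^{C\ell^2}$ automorphisms.

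Let $E$ be the product of the subnormal quasisimple subgroups of $H$. It is perfect, and its quotient by its center is a product $\bar E=S_1\times\dots\times S_t$ of nonabelian simple groups. The generalized Fitting subgroup $NE$ contains its own centralizer in $H$ \cite[Section 31]{Asc}. That centralizer is therefore abelian and normal in $F$, so it equals $A$.

Let $H_1$ be the kernel of the action of $H$ on $\bar E$ and on all the $N/N_j$. Since $E$ is perfect, $H_1$ centralizes $E$. It also acts trivially on $N/A$ and on $A$, so its action on $N$ factors through the abelian group $\operatorname{Hom}(N/A,A)$. Thus $[H_1,H_1]$ centralizes $NE$ and lies in $A$. Consequently $H_1$ is nilpotent, and $H_1\subseteq N$. We conclude that
\begin{equation}\label{layer}
\log[F:A]\le Cr\ell^2+\log|\operatorname{Aut}\bar E| .
\end{equation}

\emph{The simple factors.}
Let $b_i\ge1$ be the largest rank of an elementary abelian $2$-subgroup of $S_i$. Some $2$-subgroup $P\subseteq E$ maps onto $(\mathbb Z/2)^{\sum b_i}$. A maximal abelian normal subgroup of a finite $2$-group is its own centralizer. By (A1) and (A3), such a subgroup of $P$ has $r$ generators and index at most $n^r$. So $P$ is generated by at most $r+r\log_2n$ elements, and
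\[
t\le\sum_ib_i\lesssim r\ell .
\]

The classification of finite simple groups now gives $\log|S_i|\lesssim\ell^2b_i$, as follows.
\begin{itemize}
\item For the finitely many sporadic groups this is trivial.
\item If $S_i$ is alternating of degree $m$, then $m\lesssim b_i\lesssim n\ell$, so $\log|S_i|\le m\log m\lesssim\ell b_i$.
\item If $S_i$ has Lie type, with rank $j$ and field size $f$, then $|S_i|\le f^{Cj^2}$. Its nontrivial complex projective representations have dimension at least $f^{cj}$ \cite{LS74}. It has one of dimension at most $n$, so $\log|S_i|\lesssim\ell^2$.
\end{itemize}
Every finite simple group is generated by two elements. Therefore
\[
\log|\operatorname{Aut}\bar E|\le\log t!+2\sum_i\log|S_i|\lesssim r\ell^3 .
\]
With \eqref{layer}, this proves \eqref{index}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{casimir}]
Let $j>2\ell$ be the rank, $\lambda$ the highest weight, and $\delta$ half the sum of the positive roots. For a positive root $\gamma$, put $t_\gamma=(\lambda,\gamma)\ge0$. In the Killing normalization we have the standard relations
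\[
(\lambda,\lambda)=2\sum_{\gamma>0}t_\gamma^2,\qquad(\delta,\gamma)\le\tfrac12,\qquad(\gamma,\gamma)\le1/j .
\]
The second holds because the adjoint representation has Casimir eigenvalue one. The third holds because the squared length of a long root is the reciprocal of the dual Coxeter number.

Weyl's dimension formula gives $\log d\ge\sum\log(1+2t_\gamma)$. Suppose that $t=\max t_\gamma>1$. Cauchy--Schwarz gives $\sum t_\gamma^2\ge jt^2/2$. By concavity,
\[
\log d\ge\log(1+2t)\sum t_\gamma/t\ge\sum t_\gamma^2/t^2\ge j/2>\ell,
\]
which is impossible. So every $t_\gamma\le1$, and the Casimir eigenvalue is
\[
(\lambda,\lambda+2\delta)=\sum(2t_\gamma^2+t_\gamma)\le3\sum\log(1+2t_\gamma)\le3\log d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{models}]
The Frobenius bound follows from Cauchy--Schwarz for $\mathcal A_d$. For $B\in\mathcal B_p$, Jensen's inequality gives $\langle M,B\rangle\le p+\kappa^2\|M\|_F^2/2$, and we optimize over $M$.

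Write $g=\sum\varphi_a(g)M_a$ with orthonormal functions $\varphi_a$. Then $\sum M_aM_a\T=\sum M_a\T M_a=I$, and $\mathcal A_d\subseteq\{\sum u_aM_a:\|u\|^2\le d\}$. The dual Sudakov inequality and \eqref{nck} bound its $1/10$-packings by $e^{Cd\ell}$.

For $\mathcal B_p$ we use a sampling argument in the spirit of \cite{CS10}. Let $m=\lceil C\ell\rceil$. By the matrix Bernstein inequality \cite{Tro15}, the average of $m$ independent draws from $U$ is within $1/20$ of $B=\EE[g\mid U]$ with probability at least $1/2$. The average of $m$ unconditioned Haar draws therefore lies in that ball with probability at least $e^{-pm}/2$. The balls around a $1/10$-packing are disjoint, so such a packing has at most $2e^{pm}$ elements. Maximal packings give the required net.

For the last claim, let $\Sigma=\EE\,gee\T g\T$, which commutes with $G$. Let $u=\Sigma^{-1/2}e$, with the inverse taken on the range of $\Sigma$. Then $\EE\,guu\T g\T$ is the projection onto $\operatorname{span}(Ge)$. Hence $\varphi(g)=\langle u,gu\rangle$ satisfies
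\[
\EE\varphi^2=\|u\|^2\le d,\qquad\varphi(g^{-1})=\varphi(g),\qquad\varphi*\varphi=\varphi .
\]
Thus $A=\EE[\varphi(g)g]$ is an orthogonal projection, and $Au=u$. Since $A$ commutes with $\Sigma$, also $Ae=e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{structure}]
The first two steps do not involve the group. They are a variant of the geometric lemma of Milman and Szarek \cite{MS00}. We use Pisier's $K$-convexity inequality \cite[Chapter 2]{Pis89}: for any seminorm $|\cdot|$ on $\RR^n$ and any square-integrable $u:\RR^n\to\RR^n$, the matrix $B=\EE\,u(Z)Z\T$ satisfies $\EE|BZ|^2\lesssim\ell^2\,\EE|u(Z)|^2$. Define
\[
V=V(T)=s\vee\sup_{\epsilon\ge\sqrt s}\epsilon\sqrt{\log M(T,\epsilon)} .
\]

\emph{Step 1: one scale.}
Let $S\subseteq2T\cap rB_2$ be finite and symmetric, with $\log|S|\le p\le2V$ and $r^2p\le8V^2$. We claim that some subspace $F$ satisfies
\begin{equation}\label{onescale}
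\dim F\lesssim s,\qquad w(P_{F^\perp}S)\lesssim\ell\sqrt{sV}.
\end{equation}
Put $\tau=\sqrt{V/s}$ and $m=\lceil V/p\rceil$, and let
\[
\Psi=\max_{x\in\conv S}\{\langle x,Z\rangle-\|x\|^2/(2\tau)\}.
\]
Following Maurey, replace $x$ by the average of $m$ independent points of $S$ with mean $x$. This lowers the expected objective by at most $r^2/(2\tau m)\le4V/\tau$. There are at most $e^{3V}$ such averages, and all lie in $2T$. Write each as $c+z$, where $c$ belongs to a fixed net of size at most $e^s$ and $\|z\|\le2\sqrt s$. Since $\|c+z\|^2\ge\|c\|^2/2-4s$,
\[
0\le\Psi\le\frac{4V+2s}\tau+\tau\max_{c\ne0}\frac{\langle c,Z\rangle^2}{\|c\|^2}+\max_z\langle z,Z\rangle .
\]
Gaussian maximal inequalities give $(\EE\Psi^2)^{1/2}\lesssim\sqrt{sV}$.

The maximizer $f$ is the projection of $\tau Z$ onto $\conv S$. Put $u=Z-f/\tau$, and let $|\cdot|$ be the support function of $S$. Optimality gives $|u|=\langle f,u\rangle$, so $\Psi=|u|+\|f\|^2/(2\tau)$. Hence $|u|\le\Psi$ and $\langle f,Z\rangle\le2\Psi$.

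By Gaussian integration by parts, $A=\EE fZ\T/\tau$ is the mean Jacobian of the projection. Thus $0\preceq A\preceq I$, and $\tr A\le2\EE\Psi/\tau\lesssim s$. Pisier's inequality gives $w((I-A)S)\lesssim\ell\sqrt{sV}$. Let $F$ be spanned by the eigenvectors of $A$ with eigenvalue above $1/2$. Then $\dim F\le2\tr A$, and $P_{F^\perp}=D(I-A)$ with $\|D\|_\op\le2$. Contractions do not increase Gaussian width, so \eqref{onescale} follows.

\emph{Step 2: all scales.}
Let $\epsilon_j=2^j\sqrt s$, and let $J\lesssim\ell$ be the first index with $T\subseteq\epsilon_JB_2$. Take maximal $\epsilon_j$-packings of $T$ for $j<J$, and take $\{0\}$ at level $J$. Let $S_j$ consist of the differences, with both signs, between each point at level $j$ and a nearest point at level $j+1$. Then $T\subseteq\sum_jS_j+\sqrt sB_2$.

For $j<J$ we have $M(T,\epsilon_j)\ge2$, so Step 1 applies to $S_j$ with $r=2\epsilon_j$ and $p=2\log M(T,\epsilon_j)$. Adding the resulting subspaces gives $F$, with $\dim F\lesssim\ell s$, and a compact convex set $L$ such that
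\begin{equation}\label{allscales}
P_{F^\perp}T\subseteq L+\sqrt sB_2,\qquad w(L)\lesssim\ell^2\sqrt{sV(T)} .
\end{equation}
Use Sudakov's inequality at scales above $4\sqrt s$, and the entropy hypothesis at smaller scales. This gives $V(P_{F^\perp}T)\lesssim\ell^2\sqrt{sV(T)}$.

Projections inherit the radius and entropy hypotheses, so we may repeat the construction. Initially $V\lesssim s\sqrt n$, and each repetition halves $V$ until $V\lesssim\ell^4s$. After $O(\ell)$ repetitions, the inclusion in \eqref{allscales} holds with $\dim F\lesssim\ell^2s$ and $w(L)\lesssim\ell^4s$.

\emph{Step 3: invariance.}
Let $\bar P=\EE\,gP_Fg\T$. For $h\in T$, apply this inclusion to $g\T h$, multiply by $g$, and average. We obtain $(I-\bar P)h=\nu_0+z_0$, where $\|z_0\|\le\sqrt s$ and $\nu_0=\EE\,gl_g$ for a measurable choice of $l_g\in L$. Haar invariance gives
\[
\max_{g_0\in G}\langle g_0\nu_0,Z\rangle\le\EE_g\sup_{l\in L}\langle gl,Z\rangle,
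\]
so $w(G\nu_0)\le w(L)$.

Let $E$ be spanned by the eigenvectors of $\bar P$ with eigenvalue above $1/2$. It is invariant, and $\dim E\le2\dim F$. Moreover, $P_{E^\perp}=D(I-\bar P)$ for a matrix $D$ that commutes with $G$ and has $\|D\|_\op\le2$. Taking $\nu=D\nu_0$ and $z=Dz_0$ completes the proof.
\end{proof}

\end{document}
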